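# The gradient complexity of ill-conditioned finite sums under expected smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-SVRG minimizes a $\mu$-strongly convex average of $n$ smooth convex functions with $O((n+b\mathcal L/\mu)\log(1/\epsilon))$ gradients, where $b$ is the mean mini-batch size and $\mathcal L$ is the expected smoothness constant. Since $\mathcal L$ usually plays the role of a smoothness constant, one might expect momentum to put it under a square root. We show that no method using only values and gradients can do so. For every proper sampling, once $b\mathcal L/\mu$ exceeds a constant multiple of $n$, Free-SVRG is minimax optimal in high dimension among all such randomized methods, up to a constant factor. For uniform single-element sampling, we also find the optimal complexity when the expected residual $\rho$ and the smoothness constants $L$ and $L_{\max}$ are prescribed. It is of order
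$$\min\Big\{\frac{\mathcal L}{\mu},\ \frac{\rho}{\mu}+\sqrt{\frac L\mu},\ \sqrt{\frac{nL_{\max}}{\mu}}\Big\}\log\frac1\epsilon ,$$
provided that the minimum is at least $n$ and that the minimum, $L/\mu$ and $1/\epsilon$ exceed absolute constants. In contrast, $O((n+\sqrt{n\mathcal L/\mu})\log(1/\epsilon))$ calls suffice for this sampling if proximal operators are also available.

## 1 Introduction

We study the finite-sum problem
$$x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
with smooth convex $f_i$ and a $\mu$-strongly convex average. We write $\Delta(x):=f(x)-f(x^*)$.

Sebbouh, Gazagnadou, Jelassi, Bach and Gower [1] analyse variants of SVRG [2] for an arbitrary unbiased subsampled function $f_v$. One of them is Free-SVRG, a case of $k$-SVRG [3]. Smoothness enters their convergence theorem only through the *expected smoothness* $\mathcal L$ of [4] and the *expected residual* $\rho$, which they introduce. These are any constants such that, for all $x$,
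$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le 2\mathcal L\,\Delta(x), \tag{2}$$
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)-\nabla f(x)\|^2\le 2\rho\,\Delta(x). \tag{3}$$

For uniform single-element sampling one may take $\mathcal L=\rho=L_{\max}$, the largest smoothness constant of the $f_i$. With this choice Free-SVRG is suboptimal, because Katyusha [5] improves $n+L_{\max}/\mu$ to $n+\sqrt{nL_{\max}/\mu}$. However, (2) and (3) compare each point only with $x^*$. Their best constants can be far smaller than $L_{\max}$, and the theorem of [1] applies with these best constants.

This raises the question that we answer here: *can the dependence on $\mathcal L$ and $\rho$ themselves be accelerated?*

## 2 Background and Contributions

**Optimality under arbitrary samplings.** The known lower bounds for smooth finite sums [7, 8], combined with $\mathcal L\le L_{\max}$, rule out only complexities below the order $n+\sqrt{n\mathcal L/\mu}$. Acceleration under arbitrary sampling is possible when expected smoothness is assumed between *all pairs* of points [6]. Theorem 4.1 shows that under (2) the correct order is instead $b\mathcal L/\mu$, for every proper sampling, whenever $b\mathcal L/\mu\ge3600n$.

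Earlier obstructions to stochastic acceleration restrict the method. It is oblivious and does not know $\mu$ in [9], and it only sees random samples in [10]. Our methods know all constants and choose indices and query points freely.

The closest results concern a single function. Goujaud, Taylor and Dieuleveut [11] show that the rate $1/k$ is optimal for nonsmooth convex functions with a quadratic upper bound. Guille-Escuret et al. [12] show that gradient descent is optimal on a nonconvex class defined by inequalities anchored at the solution. Our hard functions are both smooth and strongly convex. They resist randomized methods and give the full factor $\log(1/\epsilon)$.

**How much smoothness is needed to accelerate.** Theorem 6.1 determines the complexity as a joint function of $\mathcal L,\rho,L,L_{\max}$ in the ill-conditioned regime. The best of the three methods in Table 1 is optimal. In particular, the expected residual is never accelerated: it either appears linearly or is bypassed through $L_{\max}$.

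| Method | Constants used | Complexity divided by $\log(1/\epsilon)$ |
|---|---|---|
| Free-SVRG [1] | $\mathcal L,\mu$ | $n+\mathcal L/\mu$ |
| Algorithm 1 | $\rho,L,\mu$ | $n+\rho/\mu+\sqrt{L/\mu}$ |
| Katyusha [5] | $L_{\max},\mu$ | $n+\sqrt{nL_{\max}/\mu}$ |

*Table 1: Upper bounds, up to constants, for uniform single-element sampling.*

Algorithm 1 applies linear coupling [16] to the SVRG estimator, in the spirit of [17]. Rates of the form $\rho/\mu+\sqrt{L/\mu}$ are known in stochastic approximation with state-dependent noise [18]. Our contribution to Table 1 is the matching lower bound.

**Gradients versus proximal operators.** When complexity is measured with $L_{\max}$, proximal operators give no significant gain on smooth finite sums [7]. When it is measured with $\mathcal L$, they can save a factor of order $\sqrt{\mathcal L/(n\mu)}$ (Theorems 6.1 and 6.2). The proximal method adapts the smoothing argument used in [7] for nonsmooth sums.

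**Techniques.** We build on the maximum-type functions of Nemirovski and Yudin [13], their smoothing [14], chain constructions for strongly convex functions [15], and random rotations [7]. The new ingredient is a pair of smoothed maxima. One hides the minimizer at every scale, and the other enforces (2) at every point.

## 3 Assumptions and Oracle

**Assumption 3.1.** Every $f_i$ is convex with a Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.

When we prescribe $L$ and $L_{\max}$, we also require that $f$ be $L$-smooth and that each $f_i$ be $L_{\max}$-smooth.

**Definition 3.1 (Sampling).** A proper sampling is a random set $S\subseteq[n]$ with $p_i:=\mathbb P[i\in S]>0$ for all $i$. We put
$$v_i=\frac{\mathbb 1(i\in S)}{p_i},\qquad f_v=\frac1n\sum_iv_if_i,\qquad b=\mathbb E|S|=\sum_ip_i .$$

The left side of (3) is the variance of the random vector in (2). Hence (2) implies (3) with $\rho=\mathcal L$.

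**Definition 3.2 (Complexity).** A *gradient method* repeatedly chooses a pair $(i,x)\in[n]\times\mathbb R^d$ and receives $(f_i(x),\nabla f_i(x))$, until it stops and returns $\hat x$. Its choices are arbitrary measurable functions of the past answers and a random seed. It solves a problem to accuracy $\epsilon$ if
$$\mathbb E\Delta(\hat x)\le\epsilon\,\Delta(0).$$
The *gradient complexity* of a class of problems is the least worst-case expected number of calls among methods that solve the whole class. The method may depend on the class and on $d$, and we take the supremum over $d$.

The sampling serves only to define the class through (2) and (3). A method need not use it. All constants hidden in $O,\Omega,\Theta$ are absolute.

## 4 Free-SVRG: a matching lower bound

### 4.1 A hard function

Fix integers $N\ge2$ and $k\ge0$, and set
$$T=k+N,\qquad q=1-\frac1N,\qquad a=(q^{j-1})_{j=1}^T,\qquad R=7N,\qquad \theta=\frac{a_T}{10N}.$$
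For $\xi\in\mathbb R^T$, define the affine functions
$$\ell_j(\xi)=4Na_j\xi_j-\sum_{l>j}a_l\xi_l-2Na_j^2$$
and the two smoothed maxima
$$A(\xi)=\max_{\omega\ge0,\ \sum_j\omega_j\le N}\Big\{\langle\omega,\xi\rangle-\frac{(\sum_j\omega_j)^2}{2N}-\frac{\|\omega\|^2}{4N^2}\Big\}, \tag{4}$$
$$B(\xi)=\max_{\lambda\ge0,\ \sum_j\lambda_j\le1}\ \sum_j\Big(\lambda_j\ell_j(\xi)-\frac{a_j^2\lambda_j^2}{2}\Big). \tag{5}$$

Let $d=T+\lceil36R^2T^2/\theta^2\rceil$, and let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. With $\xi=a-U^\top x$, put
$$G(x)=A(\xi)+B(\xi)+\tfrac12\|x-Ua\|^2,\qquad h(x)=G(x)-\tfrac12\|x\|^2. \tag{6}$$

The quadratic in $G$ would reveal the minimizer $Ua$ in one call. The term $B$ cancels its pull along all directions not yet discovered. But $B$ can have a large gradient where its value is small, which would spoil (2). The term $A$ raises the function value at such points and also reveals only one direction per call.

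Finally, we make distant queries uninformative by setting
$$F_U(x)=\tfrac12\|x\|^2+\max_{\pi\in[0,1]}\Big\{(1-\pi)h(x)+\pi(\|x\|^2-2R^2)-\frac{R^2\pi^2}{2}\Big\}. \tag{7}$$

**Lemma 4.1 (Regularity).** The function $F_U$ is $1$-strongly convex and $40N^2$-smooth. Its minimum is $F_U(Ua)=0$, it satisfies $F_U(0)\le3N$, and
$$\|\nabla F_U(x)\|^2\le1800N\,F_U(x)\qquad\text{for all }x\in\mathbb R^d. \tag{8}$$

**Lemma 4.2 (Hardness).** Let $U$ be uniformly distributed. If a deterministic method evaluates $(F_U,\nabla F_U)$ at most $k$ times and returns $\hat x$, then
$$\mathbb P\Big[F_U(\hat x)\ge\frac N{20}\,16^{-k/N}\Big]\ge\frac34 .$$

The costs of independent copies add up, even when the copies have different parameters.

**Proposition 4.1 (Direct sums).** Let $\epsilon\le1/500$ and $\tau=\log_{16}\frac1{240\epsilon}$. Given integers $N_1,\dots,N_r\ge2$, let $F^j_{U_j}$ be the function (7) with parameters $N_j$ and $k_j=\lceil N_j\tau\rceil-1$. Consider a randomized method that evaluates one summand and its gradient per call, and that solves every problem
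$$f(x^1,\dots,x^r)=\sum_{j=1}^rF^j_{U_j}(x^j) \tag{9}$$
to accuracy $\epsilon$. Its worst-case expected number of calls is at least
$$\frac\tau2\sum_jN_j=\Omega\Big(\sum_jN_j\log\frac1\epsilon\Big).$$

The dimension of (9) is polynomial in $\sum_jN_j$ and $1/\epsilon$. All proofs are in the appendices.

### 4.2 Total complexity for arbitrary sampling

**Theorem 4.1.** Fix a proper sampling with mean size $b$. Let $b\mathcal L/\mu\ge3600n$ and $\epsilon\le1/500$. The gradient complexity of the problems satisfying Assumption 3.1 and (2) is
$$\Theta\Big(\frac{b\mathcal L}{\mu}\log\frac1\epsilon\Big).$$
It is attained by Free-SVRG with this sampling, step size $1/(6\mathcal L)$ and loop length $\lceil6\mathcal L/\mu\rceil$.

The theorem covers mini-batching without replacement, importance sampling and correlated samplings. In the hard problems every $f_i$ is minimized at $x^*$, so the lower bound also holds under interpolation.

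## 5 Coupled SVRG: accelerating all but the residual

When $\rho$ is much smaller than $\mathcal L$ and a bound on $L$ is available, momentum can help.

**Algorithm 1** Coupled SVRG

> **Parameters** $\gamma=1/\max\{32\rho,\sqrt{\mu L}\}$ and $m=\lceil8/(\gamma\mu)\rceil$
>
> **Initialization** $w_0=0$
>
> **for** $s=1,2,\dots$ **do**
> - $x^0=z^0=w_{s-1}$
> - **for** $t=0,\dots,m-1$ **do**
>   - $y^t=(\gamma Lx^t+z^t)/(1+\gamma L)$
>   - Sample $v_t$ and set $g^t=\nabla f_{v_t}(y^t)-\nabla f_{v_t}(w_{s-1})+\nabla f(w_{s-1})$
>   - $x^{t+1}=y^t-g^t/L$ and $z^{t+1}=z^t-\gamma g^t$
> - $w_s=\frac1m\sum_{t=0}^{m-1}y^t$

**Theorem 5.1.** Suppose that Assumption 3.1 and (3) hold and that $f$ is $L$-smooth. Then Algorithm 1 satisfies $\mathbb E\Delta(w_s)\le2^{-s}\Delta(0)$. For $\epsilon\le1/2$, its total complexity is
$$O\Big(\Big(n+\frac{b\rho}\mu+b\sqrt{\frac L\mu}\Big)\log\frac1\epsilon\Big).$$

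## 6 Optimal complexity: gradient and proximal oracles

In this section $S$ is a uniformly random singleton. The best constants of any problem satisfy
$$0\le\rho\le\mathcal L\le L_{\max},\qquad L\le L_{\max}\le nL, \tag{10}$$
see [1, Lemmas 4.3 and A.6]. We therefore consider parameters that obey (10), and define
$$K:=\min\Big\{\frac{\mathcal L}\mu,\ \frac\rho\mu+\sqrt{\frac L\mu},\ \sqrt{\frac{nL_{\max}}\mu}\Big\}.$$

**Theorem 6.1.** Assume (10), $K\ge7200$, $L\ge360\mu$ and $\epsilon\le1/500$. Consider the problems that satisfy Assumption 3.1, (2) and (3), with smoothness constants $L$ and $L_{\max}$. Their gradient complexity is
$$\Omega\big(K\log(1/\epsilon)\big)\qquad\text{and}\qquad O\big((n+K)\log(1/\epsilon)\big).$$
In particular, it is $\Theta(K\log(1/\epsilon))$ when also $K\ge n$.

Take $\rho=\mathcal L$ in the regime where the bounds match. Then Free-SVRG is optimal as soon as $L_{\max}$ reaches the order $\mathcal L^2/(n\mu)$, and Katyusha is optimal below this threshold. No combination of the two hypotheses does better than using just one of them.

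The answer changes if a call may also return
$$\operatorname{prox}_{\eta f_i}(x)=\arg\min_y\Big\{f_i(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

**Theorem 6.2.** Under Assumption 3.1 and (2) for uniform single-element sampling, accuracy $\epsilon\le1/2$ can be reached with
$$O\Big(\Big(n+\sqrt{\frac{n\mathcal L}\mu}\Big)\log\frac1\epsilon\Big)$$
gradient and proximal calls, regardless of $L$ and $L_{\max}$.

For example, let $n$ be large, $\rho=\mathcal L=L=n^2\mu$ and $L_{\max}=n^3\mu$. Gradient methods need $\Theta(n^2\log(1/\epsilon))$ calls, while $O(n^{3/2}\log(1/\epsilon))$ calls suffice with proximal operators. Here $f$ is itself $\mathcal L$-smooth, so the obstruction persists even when the average is as smooth as (2) suggests.

**Remark 6.1.** We do not claim matching bounds when $K\ll n$. In that regime the factor $n\log(1/\epsilon)$ can be reduced [19]. We also leave open the joint dependence of the proximal complexity on $\rho$ and $L$.

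## References

[1] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach and R. M. Gower. Towards closing the gap between the theory and practice of SVRG. *NeurIPS*, 2019. arXiv:1908.02725.

[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[3] A. Raj and S. U. Stich. k-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982.

[4] R. M. Gower, P. Richtárik and F. Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. arXiv:1805.02632.

[5] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[6] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 2021.

[7] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[8] M. Zhang, Y. Shu and K. He. Tight lower complexity bounds for strongly convex finite-sum optimization. arXiv:2010.08766.

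[9] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686.

[10] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

[11] B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. Preprint, 2022.

[12] C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[15] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

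[16] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

[17] A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. *NIPS*, 2014.

[18] S. Ilandarideva, A. Juditsky, G. Lan and T. Li. Accelerated stochastic approximation with state-dependent noise. Preprint, 2023.

[19] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

## A Properties of the hard function

We use the elementary bounds
$$\|a\|^2\le N,\quad \sum_{l>j}a_l\le Na_j,\quad \sum_{l>j}a_l^2\le\frac N2a_j^2,\quad q^N\ge\frac14,\quad q^{N-1}\ge\frac1e. \tag{11}$$
The maximizers in (4) and (5) are unique. By the KKT conditions, there are $\nu_A,\nu_B\ge0$ such that
$$\omega_j=2N^2(\xi_j-\nu_A)_+,\qquad \nu_A\ge\frac1N\sum_l\omega_l, \tag{12}$$
$$\lambda_j=\frac{(\ell_j(\xi)-\nu_B)_+}{a_j^2},\qquad \nu_B\Big(1-\sum_l\lambda_l\Big)=0. \tag{13}$$
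Expanding the square in (6) gives
$$h(x)=A(\xi)+B(\xi)+\langle a,\xi\rangle-\tfrac12\|a\|^2. \tag{14}$$

### A.1 Proof of Lemma 4.1

**Smoothness of $h$.** Both $A$ and $B$ are convex and nonnegative. The function $A$ is the conjugate of a $1/(2N^2)$-strongly convex function. It is therefore $2N^2$-smooth, with $\nabla A=\omega$ and $\|\omega\|\le N$.

Define the matrix $M$ by $(M\xi)_j=4N\xi_j-\sum_{l>j}q^{l-j}\xi_l$. Writing $M$ as a combination of shifts gives $\|M\|\le4N+q/(1-q)\le5N$. In the variables $\zeta_j=a_j\lambda_j$, the value $B(\xi)$ is the maximum of
$$\langle\zeta,M\xi-2Na\rangle-\tfrac12\|\zeta\|^2$$
over a fixed compact convex set. Thus $B$ is $25N^2$-smooth, and
$$\|\nabla B\|=\|M^\top\zeta\|\le5N\sum_ja_j\lambda_j\le5N. \tag{15}$$
By (14), $h$ is convex, $27N^2$-smooth and $R$-Lipschitz.

**Values of $G$.** Since $\ell_j(0)<0$, we have $A(0)=B(0)=0$, and so $G(Ua)=0$. Moreover, $A(a)\le N/2$ and $B(a)\le2N$. Hence $0\le h(0)=G(0)\le3N$.

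**Inequality (8) for $G$.** The vector $c\omega$ is feasible in (4) for $c\in[0,1]$, and $c=1$ is optimal. This gives $\langle\omega,\xi\rangle\ge(\sum_j\omega_j)^2/N+\|\omega\|^2/(2N^2)$, and therefore
$$\|\nabla A\|^2\le\Big(\sum_j\omega_j\Big)^2\le2NA\le2NG.$$

If $\lambda=0$, then $\nabla B=0$. Otherwise, let $j$ be the smallest index with $\lambda_j>0$. Then $\|\nabla B\|\le5Na_j$ by (15), and $\ell_j(\xi)>0$ by (13). There are two cases.

- If $\xi_j\ge a_j/4$, we test (4) with $(Na_j/8)e_j$ and obtain $G\ge A\ge Na_j^2/32-Na_j^2/64=Na_j^2/64$.
- If $\xi_j<a_j/4$, then $\ell_j(\xi)>0$ forces $-\sum_{l>j}a_l\xi_l>Na_j^2$. Cauchy–Schwarz and (11) give $\|\xi\|^2>2Na_j^2$. Since $\|x-Ua\|\ge\|\xi\|$, we get $G\ge Na_j^2$.

In both cases $\|\nabla B\|\le40\sqrt{NG}$. Also $\|x-Ua\|\le\sqrt{2G}\le\sqrt{NG}$. Adding the three bounds,
$$\|\nabla G\|^2\le(\sqrt2+41)^2NG\le1800NG. \tag{16}$$

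**From $G$ to $F_U$.** The maximum in (7) is a maximum of convex functions of $x$, so $F_U$ is $1$-strongly convex. Taking $\pi=0$ shows that $F_U\ge G\ge0$. The maximizer $\pi(x)$ is the projection of $(\|x\|^2-2R^2-h(x))/R^2$ onto $[0,1]$, and
$$\nabla F_U(x)=x+(1-\pi(x))\nabla h(x)+2\pi(x)x. \tag{17}$$
The bounds $-R\|x\|\le h(x)\le R\|x\|+3N$ show that $\pi(x)=0$ for $\|x\|\le R$ and $\pi(x)=1$ for $\|x\|\ge3R$. Hence
$$F_U(x)=G(x)\ \text{ if }\|x\|\le R,\qquad F_U(x)=\tfrac32\|x\|^2-\tfrac52R^2\ \text{ if }\|x\|\ge3R, \tag{18}$$
and the gradients agree in the same regions. Since $\|Ua\|\le R/2$, we obtain $F_U(Ua)=0$ and $F_U(0)\le3N$.

For $\|x\|\le R$, inequality (8) is (16). For $\|x\|\ge R$, equation (17) gives $\|\nabla F_U(x)\|\le3\|x\|\le6\|x-Ua\|$. Hence $\|\nabla F_U(x)\|^2\le72F_U(x)$ there, and (8) holds everywhere.

On the ball of radius $3R$, the function $\pi$ is $(7/R)$-Lipschitz and $\|2x-\nabla h(x)\|\le7R$. By (17), $\nabla F_U$ is Lipschitz on this ball with constant $1+27N^2+49\le40N^2$. Outside the ball, $\nabla F_U(x)=3x$. Splitting any segment at the boundary of the ball proves global $40N^2$-smoothness. ∎

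### A.2 Each call reveals one direction

**Lemma A.1.** For each $t\le T$ there is a measurable map $\mathcal O_t(x;u_1,\dots,u_t)$ that equals $(F_U(x),\nabla F_U(x))$ whenever either $\|x\|\ge3R$, or
$$|\langle u_j,x\rangle|\le\theta\quad\text{for all }j\ge t. \tag{19}$$

*Proof.* For $\|x\|\ge3R$ we use (18). Otherwise, assume (19), which says that $|\xi_j-a_j|\le\theta$ for $j\ge t$.

We first treat $A$. By (12), $\xi_t\le\nu_A+\omega_t/(2N^2)\le\nu_A(1+1/(2N))$. Therefore
$$\nu_A\ge a_t\Big(1-\frac1{10N}\Big)\Big(1-\frac1{2N}\Big)\ge a_t\Big(1-\frac{0.6}N\Big).$$
For $j>t$ we have $\xi_j\le qa_t+\theta\le a_t(1-0.9/N)<\nu_A$, so $\omega_j=0$. Thus $A$ and $\nabla A$ are obtained by restricting (4) to the first $t$ coordinates.

We now treat $B$. Since $\ell_j(a)=2Na_j^2-\sum_{l>j}a_l^2$, we have
$$\ell_j(a)\ge\tfrac32Na_j^2,\qquad \ell_j(a)-\ell_{j+1}(a)=(2+2q-q^2)a_j^2\ge2a_j^2 .$$
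For $j\ge t$, (11) gives $|\ell_j(\xi)-\ell_j(a)|\le5Na_j\theta\le a_j^2/2$. It follows that
$$\ell_t(\xi)>a_t^2,\qquad \ell_t(\xi)-\ell_j(\xi)\ge a_t^2\quad\text{for }j>t.$$
Since $\lambda_t\le1$, (13) yields $\nu_B\ge\ell_t(\xi)-a_t^2>0$. Hence $\sum_j\lambda_j=1$, and $\lambda_j=0$ for $j>t$. Consequently,
$$B(\xi)+\langle a,\xi\rangle=\max_{\lambda\in\mathbb R^t_+,\ \sum_j\lambda_j=1}\ \sum_{j\le t}\Big(\lambda_j\tilde\ell_j(\xi)-\frac{a_j^2\lambda_j^2}2\Big),$$
where
$$\tilde\ell_j(\xi):=\ell_j(\xi)+\langle a,\xi\rangle=4Na_j\xi_j+\sum_{l\le j}a_l\xi_l-2Na_j^2 .$$
The gradient is $\nabla B+a=\sum_{j\le t}\lambda_j\nabla\tilde\ell_j$. These expressions involve only $\xi_1,\dots,\xi_t$, and the gradient is supported on the first $t$ coordinates.

By (14), the two restricted maximizations compute $h(x)$ and $\nabla h(x)$ from $x,u_1,\dots,u_t$. Substituting their results into (7) and (17) defines $\mathcal O_t$ for all $\|x\|<3R$. ∎

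### A.3 Proof of Lemma 4.2

By adding dummy calls, we may assume that the method makes exactly $k$ calls. Run it with its $t$-th call answered by $\mathcal O_t$. Denote the queries of this run by $x_1,\dots,x_k$ and its output by $x_{k+1}$. Let $\bar x_t$ be the projection of $x_t$ onto the ball of radius $3R$.

The point $\bar x_t$ is a function of $u_1,\dots,u_{t-1}$. Given these vectors, each $u_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
$$\mathbb P\big[|\langle u_j,\bar x_t\rangle|>\theta\big]\le\frac{9R^2}{(d-T)\theta^2}\le\frac1{4T^2}.$$
So with probability at least $3/4$, we have $|\langle u_j,\bar x_t\rangle|\le\theta$ for all $t\le k+1$ and $t\le j\le T$.

On this event, Lemma A.1 and induction on $t$ show that the run coincides with the run on the true oracle. In particular $\hat x=x_{k+1}$. Projection onto the ball does not increase the distance to $Ua$. By strong convexity and (11),
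$$F_U(\hat x)\ge\tfrac12\|\bar x_{k+1}-Ua\|^2\ge\frac12\sum_{j=k+1}^{k+N}(a_j-\theta)^2\ge\frac{0.81}{2e^2}Nq^{2k}\ge\frac N{20}16^{-k/N}.\qquad∎$$

### A.4 Proof of Proposition 4.1

Draw the $U_j$ independently and uniformly. Let $Q_j$ be the number of calls to summand $j$, and put $Q=\sum_j\mathbb EQ_j$. We may assume that $Q<\infty$.

Fix $j$, the random seed, and all $U_l$ with $l\ne j$. Simulate the method, and abort if it attempts call number $k_j+1$ to summand $j$. Return $\hat x^j$ if the simulation stops normally, and $0$ otherwise. This is a deterministic method for $F^j_{U_j}$ with at most $k_j$ calls.

Since $k_j<N_j\tau$, we have $16^{-k_j/N_j}>240\epsilon$. Lemma 4.2, averaged over the fixed variables, and Markov's inequality give
$$\mathbb P\big[F^j_{U_j}(\hat x^j)\ge12\epsilon N_j\big]\ge\frac34-\mathbb P[Q_j\ge k_j+1]\ge\frac34-\frac{\mathbb EQ_j}{N_j\tau}.$$
The summands are nonnegative, $f(x^*)=0$ and $f(0)\le3\sum_jN_j$. The accuracy requirement therefore implies
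$$3\epsilon\sum_jN_j\ \ge\ \mathbb Ef(\hat x)\ \ge\ 12\epsilon\Big(\frac34\sum_jN_j-\frac Q\tau\Big).$$
Rearranging gives $Q\ge\frac\tau2\sum_jN_j$. The worst-case cost is at least the average cost $Q$. Finally, $\tau=\Omega(\log(1/\epsilon))$ for $\epsilon\le1/500$. ∎

## B Proofs of the complexity results

We use two published results.

**Free-SVRG** ([1, Theorem 4.1], with $\rho=\mathcal L$). Suppose that Assumption 3.1 and (2) hold. Let $\alpha=1/(6\mathcal L)$ and $c_m=8\alpha^2\mathcal L\sum_{t=0}^{m-1}(1-\alpha\mu)^t$. Let $x_s^m$ and $w_s$ be the last iterate and the reference point after $s$ loops of length $m$, and put $\phi_s=\|x_s^m-x^*\|^2+c_m\Delta(w_s)$. Then
$$\mathbb E\phi_s\le\max\{(1-\alpha\mu)^m,\tfrac12\}^s\phi_0 .$$

**Katyusha** ([5]). Let $\Phi$ be an average of $n$ convex $\Lambda$-smooth functions plus a known term $\frac\sigma2\|x-w\|^2$. For $\delta\le1/2$, Katyusha started at $w$ returns $\hat x$ with
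$$\mathbb E\Phi(\hat x)-\min\Phi\le\delta\,(\Phi(w)-\min\Phi),$$
using $O((n+\sqrt{n\Lambda/\sigma})\log(1/\delta))$ component gradients.

In the lower bounds we take $\mu=1$. The general case follows by multiplying all functions by $\mu$.

### B.1 Proof of Theorem 4.1

**Upper bound.** With $m=\lceil6\mathcal L/\mu\rceil$ we have $(1-\alpha\mu)^m\le1/2$, and so $c_m\ge2/(3\mu)$. Strong convexity gives $\|x^*\|^2\le2\Delta(0)/\mu\le3c_m\Delta(0)$. Hence
$$\mathbb E\Delta(w_s)\le4\cdot2^{-s}\Delta(0).$$
A loop costs $n+2bm$ calls in expectation. The total is $O((n+b\mathcal L/\mu)\log(1/\epsilon))$. Under the hypothesis $b\mathcal L/\mu\ge3600n$, the term $n$ is absorbed.

**Lower bound.** Put $N_i=\lfloor p_i\mathcal L/900\rfloor$ and $I=\{i:N_i\ge2\}$. Then
$$\sum_{i\in I}N_i\ge\frac{b\mathcal L}{900}-2n\ge\frac{b\mathcal L}{1800}.$$
Give each $i\in I$ its own block of variables. Set $f_i(x)=nF^i_{U_i}(x^i)$ for $i\in I$, and $f_i=0$ otherwise. Then $f$ has the form (9), Assumption 3.1 holds, and $\nabla f_i(x^*)=0$ for all $i$.

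Gradients of different components are orthogonal, and $\mathbb Ev_i^2=1/p_i$. By (8),
$$\mathbb E\|\nabla f_v(x)\|^2=\sum_{i\in I}\frac{\|\nabla F^i_{U_i}(x^i)\|^2}{p_i}\le\sum_{i\in I}\frac{1800N_i}{p_i}F^i_{U_i}(x^i)\le2\mathcal L\Delta(x).$$
So (2) holds. Each oracle call evaluates at most one summand of (9), and Proposition 4.1 gives the claim. ∎

### B.2 Proof of Theorem 5.1

Condition on $w=w_{s-1}$, and let $\mathbb E_t$ denote the expectation over $v_t$ given the past. The error $g^t-\nabla f(y^t)$ is the difference of the vectors in (3) at $y^t$ and at $w$. Hence
$$\sigma_t^2:=\mathbb E_t\|g^t-\nabla f(y^t)\|^2\le4\rho\big(\Delta(y^t)+\Delta(w)\big).$$
By $L$-smoothness,
$$\|\nabla f(y^t)\|^2\le2L\big(f(y^t)-\mathbb E_tf(x^{t+1})\big)+\sigma_t^2 .$$
Write $D_t=\frac12\|z^t-x^*\|^2$. Expanding $D_{t+1}$ and using the last inequality,
$$\begin{aligned}\gamma\langle\nabla f(y^t),z^t-x^*\rangle&=D_t-\mathbb E_tD_{t+1}+\tfrac{\gamma^2}2\big(\|\nabla f(y^t)\|^2+\sigma_t^2\big)\\&\le D_t-\mathbb E_tD_{t+1}+\gamma^2L\big(f(y^t)-\mathbb E_tf(x^{t+1})\big)+\gamma^2\sigma_t^2 .\end{aligned}$$
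Since $y^t-z^t=\gamma L(x^t-y^t)$, convexity gives
$$\gamma\langle\nabla f(y^t),y^t-z^t\rangle\le\gamma^2L\big(f(x^t)-f(y^t)\big).$$
We add these two bounds and use $\Delta(y^t)\le\langle\nabla f(y^t),y^t-x^*\rangle$ and $4\gamma\rho\le1/8$. This yields
$$\tfrac78\gamma\Delta(y^t)\le D_t-\mathbb E_tD_{t+1}+\gamma^2L\big(f(x^t)-\mathbb E_tf(x^{t+1})\big)+\tfrac18\gamma\Delta(w).$$
Now sum over $t$ and divide by $\gamma m$. Using Jensen's inequality, $D_0\le\Delta(w)/\mu$ and $\gamma L\le1/(\gamma\mu)$, we obtain
$$\tfrac78\,\mathbb E\Delta(w_s)\le\Big(\frac2{\gamma\mu m}+\frac18\Big)\Delta(w)\le\tfrac38\Delta(w).$$
Each loop thus at least halves the expected gap, at an expected cost of $n+2bm$ calls. ∎

### B.3 Proof of Theorem 6.1

**Upper bound.** The first two terms of $K$ are given by the upper bound in Section B.1 and by Theorem 5.1, with $b=1$.

For the third, let $w$ be the current point and apply Katyusha with $\delta=1/4$ to $\Phi=f+\frac\mu8\|\cdot-w\|^2$. We have $\min\Phi\le\Phi(x^*)\le f(x^*)+\Delta(w)/4$ and $\Phi(w)-\min\Phi\le\Delta(w)$. So the output has expected gap at most $\Delta(w)/2$, at a cost of $O(n+\sqrt{nL_{\max}/\mu})$ calls. We repeat this $\lceil\log_2(1/\epsilon)\rceil$ times.

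**Lower bound.** Since $K\le\rho+\sqrt L$, one of the following two cases holds.

*Case 1: $\sqrt L\ge K/2$.* Take $N=\lfloor K/900\rfloor$ and $f_1=\dots=f_n=F_U$. The left side of (3) vanishes. Inequality (2) holds because $900N\le K\le\mathcal L$. Moreover, $40N^2\le K^2/4\le L\le L_{\max}$. Proposition 4.1 with $r=1$ gives the bound $\Omega(K\log(1/\epsilon))$.

*Case 2: $\rho\ge K/2$.* Take
$$r=\min\{n,\lfloor K/7200\rfloor\},\qquad N=\lfloor K/(3600r)\rfloor\ge2,$$
so that $K/7200\le rN\le K/3600$. Split $[n]$ into $r$ groups of sizes $n_j\ge\lfloor n/r\rfloor\ge n/(2r)$. For $i$ in group $j$, set $f_i(x)=(n/n_j)F_{U_j}(x^j)$. Then $f$ has the form (9) with all $N_j=N$, and $\nabla f_i(x^*)=0$. By (8),
$$\frac1n\sum_i\|\nabla f_i(x)\|^2=\sum_j\frac n{n_j}\|\nabla F_{U_j}(x^j)\|^2\le3600rN\,\Delta(x)\le2\rho\,\Delta(x).$$
Since $\rho\le\mathcal L$, both (2) and (3) hold.

By Lemma 4.1, $f$ is $40N^2$-smooth and each $f_i$ is $80rN^2$-smooth. These constants are admissible:

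- If $r=n$, then $80nN^2\le K^2/n\le L_{\max}$, and $40N^2\le L_{\max}/n\le L$.
- If $r<n$, then $K<14400r$, so $N\le3$. Hence $40N^2\le360\le L$, and $80rN^2\le720r\le K\le\mathcal L\le L_{\max}$.

Proposition 4.1 gives the bound $\Omega(rN\log(1/\epsilon))=\Omega(K\log(1/\epsilon))$. ∎

### B.4 Proof of Theorem 6.2

It suffices to halve the expected gap from an arbitrary point $w$. Using $n$ gradient calls, compute $c_i=\nabla f_i(w)-\nabla f(w)$, and let $\varphi_i=f_i-\langle c_i,\cdot\rangle$. The average of the $\varphi_i$ is $f$. We can write
$$\nabla\varphi_i(x)=[\nabla f_i(x)-\nabla f_i(x^*)]-[\nabla f_i(w)-\nabla f_i(x^*)-\nabla f(w)].$$
By (2), and (3) with $\rho=\mathcal L$,
$$\frac1n\sum_i\|\nabla\varphi_i(x)\|^2\le4\mathcal L\big(\Delta(x)+\Delta(w)\big). \tag{20}$$

Set $\eta=1/(32\mathcal L)$, and let $\varphi_i^\eta(x)=\min_y\{\varphi_i(y)+\|y-x\|^2/(2\eta)\}$ be the Moreau envelope. It is convex and $32\mathcal L$-smooth. Its gradient
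$$\nabla\varphi_i^\eta(x)=\frac{x-\operatorname{prox}_{\eta f_i}(x+\eta c_i)}\eta$$
costs one proximal call. By convexity of $\varphi_i$,
$$\varphi_i-\tfrac\eta2\|\nabla\varphi_i\|^2\le\varphi_i^\eta\le\varphi_i . \tag{21}$$

Let $\Phi=\frac1n\sum_i\varphi_i^\eta+\frac\mu{32}\|\cdot-w\|^2$. From (20), (21) and strong convexity, for all $x$,
$$\Phi(x)-f(x^*)\ge\frac{15\Delta(x)-\Delta(w)}{16},\qquad \Phi(x^*)-f(x^*)\le\frac{\Delta(w)}{16},\qquad \Phi(w)\le f(w).$$
In particular, $\Phi(w)-\min\Phi\le\frac{17}{16}\Delta(w)$. Katyusha with $\delta=1/8$ uses $O(n+\sqrt{n\mathcal L/\mu})$ calls and returns $\hat x$ with
$$\frac{15}{16}\,\mathbb E\Delta(\hat x)\le\Big(\frac1{16}+\frac1{16}+\frac{17}{128}\Big)\Delta(w).$$
Hence $\mathbb E\Delta(\hat x)\le\Delta(w)/2$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times completes the proof. ∎
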